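# Near-Optimal Large-Scale KL Control from Approximate Features with Unknown Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision problems with a Kullback-Leibler control cost, horizon $H$, and $d$ features on a state space too large to enumerate. Guarantees based on features normally pay an additive price for approximation error. We show that here the error need only cost running time. If the optimal value function is within $\Delta$ of the log-linear class, for unknown weights, then an $\epsilon$-optimal policy can be run in polynomial time with

$$\widetilde O\big(dH+dH^2\sinh^2\Delta\big)$$

model queries, where $\epsilon$ enters only through logarithms. We prove a lower bound that matches this up to logarithmic factors. The planner never estimates the weights, and it competes with every policy whose own value function is within $\Delta$ of the class. We extend the method to unknown seminorms of the features, to errors measured only under the optimal policy, and to average cost. The known approximation result for counting the words of a nondeterministic automaton follows as a special case.

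## 1. Introduction

In a KL control problem (Todorov, 2006), the controller chooses the transition matrix $P$ of a Markov chain on a finite set $\mathcal X$. Given passive dynamics $P_0$ and a state cost $q$, each step costs

$$\ell(x,P)=q(x)+\sum_{x'}P(x,x')\log\frac{P(x,x')}{P_0(x,x')}.$$

With $K(x,x')=e^{-q(x)}P_0(x,x')$, the Bellman operator is

$$(LJ)(x)=\min_P\{\ell(x,P)+P(x,:)J\}=-\log\,(Ke^{-J})(x). \tag{1}$$

The optimality equation is therefore linear in $e^{-J}$, but it has one unknown per state.

Abbasi-Yadkori, Bartlett, Chen and Malek (2015) proposed approximating $J$ by $J_w=-\log \Psi w$, where $\Psi$ is a feature matrix with $d$ columns. They wanted to match the best greedy policy of this class at a cost independent of $|\mathcal X|$. Their bound has three approximation terms. Two are Bellman errors of the comparator. The third measures the mismatch between the sampling distribution and the policy returned, and they left its control open.

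Even an ideal choice of $w$ leaves an error that grows with the horizon. Take $\Psi\equiv1$, so that $P_0$ is the only greedy policy. Let the chain repeatedly split with equal probability into two states of costs $\Delta$ and $-\Delta$, and then merge. At each time the optimal value function is within $\Delta$ of a constant. Yet $P_0$ loses $(H/2)\log\cosh\Delta$ over $H$ steps.

We ask whether features of fixed accuracy suffice to reach the true optimum, and at what cost. We prove the following.

- **No approximation term is needed.** With $\widetilde O(dH+dH^2\sinh^2\Delta)$ queries, one can come within $\epsilon$ of any policy whose value function is within $\Delta$ of the class (Theorem 1). If the optimal value function lies in the class, $(d+1)H$ queries give an exactly optimal policy.
- **This cost is optimal** in $d$, $H$ and $\Delta$ jointly, up to logarithmic factors, when $d\ge2$ and the weights may depend on time (Theorem 2).
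- **The class can be nonparametric.** The linear form may be replaced by an unknown seminorm of the features (Theorem 3).
- **Uniform accuracy is not needed.** It is enough to control the error under the optimal policy, from which the planner is given no samples (Theorem 4).

The planner carries a small weighted population of partial trajectories. At each step it thins the population in a way that is accurate for all weight vectors at once, so it never has to choose one.

There are two limits to the scope. The planner generates trajectories and does not return a greedy policy, which the example above shows is unavoidable. We also treat only the model (1), in which all randomness can be controlled at a KL price.

### 1.1. Related Work

Bounds for approximate linear programming contain the approximation error additively (de Farias & Van Roy, 2003; Shariff & Szepesvári, 2020). In general MDPs with linear value functions, small misspecification can force exponential sample complexity (Du et al., 2020). Even exact realizability leaves a computationally hard problem (Kane et al., 2022). For KL-regularized MDPs with uncontrolled noise, Zhao et al. (2025) assume Bellman completeness, and Hong et al. (2026) allow misspecification at the price of additional regret.

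The closest results assume that the approximate value function is *known*, which is the case $d=1$. Sinclair & Jerrum (1989) showed that crude approximate counts suffice for nearly exact sampling. Rohatgi et al. (2025) brought this idea to KL-regularized generation, and Golowich et al. (2026) proved corresponding guarantees for particle filters. Our outer rejection step, and the form of the hypothesis in Theorem 4, follow the last paper.

When the function is unknown, the usual approach is to fit it on simulated trajectories (Guarniero et al., 2017; Heng et al., 2020; Wang et al., 2026). Performance then depends on the quality of that fit. We know of no earlier polynomial guarantee that assumes only the existence of good weights and has no approximation term.

Our two thinning rules are borrowed. The first is Carathéodory recombination (Litterer & Lyons, 2012), randomized as in the cube method (Deville & Tillé, 2004). The second is $\ell_1$ sensitivity sampling (Clarkson, 2005; Langberg & Schulman, 2010). Inequality (5) below is known for particle filters (Naesseth et al., 2018). What we add is their use for planning against all weights simultaneously, together with the matching lower bound.

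### 1.2. Notation

We write $\Psi(x,:)$ for the feature vector of $x$. A *population* $m$ is a finitely supported nonnegative measure on paths. A function of states is evaluated on a path at its last state, and $m(f)=\sum_\tau m(\tau)f(\tau)$. The population $mK$ extends each path by one step in every possible way, multiplying its weight by the corresponding entry of $K$. The product of these entries along a path $\tau$ is $K(\tau)$.

## 2. MDPs with Total Cost Criterion

The states are divided into stages $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_{H+1}$. Each row of $P_0$ is supported on at most $A$ states of the next stage. The last stage is terminal and has no cost. Elsewhere $q(x)\in\mathbb R\cup\{\infty\}$.

A *query* at $x$ returns $q(x)$, the row $P_0(x,:)$, and the features of the successors of $x$. Arithmetic operations have unit cost.

A policy, possibly history dependent, determines a law $\widehat P$ on trajectories, and conversely. By the chain rule its total cost is

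$$J(\widehat P)=\sum_\tau \widehat P(\tau)\log\frac{\widehat P(\tau)}{K(\tau)}=J^*(x_1)+\mathrm{KL}(\widehat P\,\|\,P^*). \tag{2}$$

Here $Z=\sum_\tau K(\tau)=e^{-J^*(x_1)}$, and $P^*(\tau)=K(\tau)/Z$ is the optimal policy. A *planner* is a randomized algorithm that makes queries and outputs a trajectory. It is charged the cost (2) of the law of its output.

Let $P$ be a Markov policy with value function $J_P$ and $J_P(x_1)<\infty$. Suppose that $z=e^{-J_P}$ satisfies

$$e^{-\Delta}g_t(x)\le z(x)\le e^{\Delta}g_t(x)\qquad(x\in\mathcal X_t,\ t\le H). \tag{3}$$

We call $P$ **$\Delta$-linear** if this holds with $g_t(x)=\Psi(x,:)w_t$ for some $w_t\in\mathbb R^d$. We call it **$\Delta$-seminormed** if it holds with $g_t(x)=\|\Psi(x,:)\|_{(t)}$ for some seminorms on $\mathbb R^d$. The planner is not given the weights or the seminorms, and their sizes are unrestricted.

### 2.1. Recasting as a Compression Problem

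Call $z\ge0$ a *subsolution* if $z\le Kz$ before the last stage and $z\le1$ on it. Since $J_P\ge LJ_P$, equation (1) shows that $e^{-J_P}$ is a subsolution for every Markov policy $P$. Extending a population therefore never decreases its integral of $e^{-J_P}$.

Extension multiplies the number of paths by up to $A$. So we need to shrink a population while nearly preserving the integral of a function that we cannot evaluate. We use two kinds of random *draw* from a population $\nu$ with weights $\nu_i$ and feature vectors $\psi_i$.

**Balanced draw.** Start from $m=\nu$. While $m$ has more than $d+1$ atoms, do the following.

1. Find $u\ne0$, supported on $d+2$ atoms, with $\sum_iu_i=0$ and $\sum_iu_i\psi_i=0$.
2. Let $r_+,r_->0$ be the largest numbers with $m+r_+u\ge0$ and $m-r_-u\ge0$.
3. Move to $m+r_+u$ with probability $r_-/(r_++r_-)$, and to $m-r_-u$ otherwise.

**Sensitivity draw.** Use linear programming to compute

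$$s_i=\max\Big\{\nu_i\psi_iw:\ \sum_j\nu_j|\psi_jw|\le1\Big\}.$$

Choose $i$ with probability $p_i=s_i/\sum_js_j$, and return that path with weight $\nu_i/p_i$. If all $s_i$ vanish, return the zero measure.

### 2.2. Planning Algorithm

```
Pass(N)
  m_1 := unit mass on the path (x_1).
  for t := 2, ..., H do
      ν_t := m_{t-1} K.
      m_t := average of N independent draws from ν_t.
  end for
  ν_{H+1} := m_H K,   Ẑ := total mass of ν_{H+1}.
  Return Ẑ and, if Ẑ > 0, a trajectory sampled from ν_{H+1}/Ẑ.

Plan(N, B, ε)
  k := ⌈2 log((2B+5)/ε)⌉.
  Run 2k+1 passes and set θ := max(exp(-B), 4 × median of their Ẑ).
  Run further passes, accepting each with probability min(1, Ẑ/θ).
  Return the trajectory of the first accepted pass.
```

*Figure 1. The Compression Planner for Total Cost Problems*

Here $B$ bounds the absolute cost of the comparator, and $\epsilon\in(0,1]$. A pass makes at most $(d+1)NH$ queries with balanced draws and at most $NH$ with sensitivity draws. Its running time is polynomial in $d$, $N$, $H$ and $A$, apart from solving the linear programs for the $s_i$, which have polynomial size.

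### 2.3. Analysis

**Theorem 1.** *Use balanced draws, and let $P$ be any $\Delta$-linear policy.*

*(a) The output law of* Pass$(N)$ *satisfies*

$$J(\widehat P)\le J_P(x_1)+\frac{H(1+2\Delta)\sinh^2\Delta}{N}.$$

*(b) If $|J_P(x_1)|\le B$ and $N=k\lceil1+40H\sinh^2\Delta\rceil$, then the output law of* Plan$(N,B,\epsilon)$ *satisfies*

$$J(\widehat P)\le J_P(x_1)+\epsilon.$$

*The expected number of queries is $O\big(k^2dH(1+H\sinh^2\Delta)\big)$.*

*(c) If $P$ is optimal from every state, then $\mathbb E\widehat Z=Z$ and $\operatorname{Var}(\widehat Z/Z)\le\exp(H\sinh^2\Delta/N)-1$.*

Appendix A contains the proof, whose idea is as follows. A balanced draw preserves the integral of every $\Psi w$ exactly. By (3), it changes the integral of $e^{-J_P}$ by a bounded factor with mean one. The errors of the features thus produce variance but no bias, and averaging reduces the variance.

Part (a) uses no knowledge of $\Delta$, so it holds for all comparators at once. Taking $P$ to be the greedy policy of $J_w$ in part (b) removes all three approximation terms of Abbasi-Yadkori et al. (2015). The quantity $\|J_P-J_w\|_\infty$ now affects only the running time. Part (c) applies from any starting state, so the optimal transition probabilities can also be estimated explicitly.

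**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $\Delta\ge0$, $\iota=\Delta+\log(dH)$ and $H\ge C\iota^2$. Suppose a planner is within $1/200$ of optimal on every problem with $A=2$ whose optimal policy is $\Delta$-linear. Then on some such problem its expected number of queries is at least*

$$c\left(dH+\frac{dH^2\sinh^2\Delta}{\iota^4}\right).$$

*This holds even if $P_0$ and $\Psi$ are known and any state may be queried.*

The proof is in Appendix B. The planner must choose among $d$ long chains whose values are the unknown weights. The advantage of the best chain is spread thinly along its whole length. The instances have $|J^*(x_1)|\le H\Delta+\log(10d)$, so Theorems 1 and 2 agree up to a power of $\iota$.

**Theorem 3.** *Use sensitivity draws, and let $P$ be $\Delta$-seminormed. Then the cost bound of Theorem 1(b) and the conclusions of Theorem 1(c) hold with $de^{2\Delta}$ in place of $\sinh^2\Delta$. The expected number of queries of* Plan *is $O(k^2dH^2e^{2\Delta})$.*

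For $d\ge2$ the seminorms form an infinite-dimensional class. Nevertheless, for $\Delta\ge1$ they need no more queries than linear forms, up to logarithmic factors.

**Theorem 4.** *Let $q$ be finite and $|J^*(x_1)|\le B-1$. Suppose that, for some seminorms, the function $\widetilde J(x)=-\log\|\Psi(x,:)\|_{(t)}$ on $\mathcal X_t$ satisfies*

$$\max_{t\le H}\ \mathbb E_{P^*}\,e^{J^*(x_t)-\widetilde J(x_t)}\le e^\Delta,\qquad P^*\Big(\max_{t\le H}\,\big(\widetilde J(x_t)-J^*(x_t)\big)>\Delta\Big)\le\rho\le\tfrac12 .$$

*With sensitivity draws and $N=\lceil112Hde^{2\Delta}/\epsilon\rceil$,* Plan *makes $O(kNH)$ queries in expectation and achieves*

$$J(\widehat P)\le J^*(x_1)+2\rho+\epsilon .$$

The only distribution in these hypotheses is $P^*$. There is no sampling distribution to choose, and hence no mismatch term.

The moment condition cannot be replaced by accuracy with high probability. Consider a uniform binary tree of depth $n\ge4$. One hidden leaf has cost $0$, and all other leaves have cost $2n$. Let the features indicate the depth and the last branch taken. Suitable weights are exact along the hidden path, which $P^*$ follows with probability at least $1-e^{-n}$. The greedy policy of these weights is nearly optimal, and $J^*(x_1)\le n\log2$.

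A planner with at most $2^n/10$ queries reaches a uniformly hidden leaf with probability at most $1/5$, so it pays at least $1.6n$ on average. In particular, competing with the best greedy policy requires some hypothesis on its values.

## 3. MDPs with Average Cost Criterion

Now let the problem be stationary, with finite $q$. Let $P$ be a stationary policy whose average cost $\lambda_P$ and differential value function $h_P$ satisfy

$$\lambda_P+h_P(x)=\ell(x,P)+P(x,:)h_P .$$

Write $\operatorname{sp}(h_P)=\max h_P-\min h_P$. The planner works in blocks of $H$ steps. In each block it runs Pass$(N)$ from the current state with balanced draws, and follows the resulting trajectory.

**Theorem 5.** *Suppose $\|h_P+\log\Psi w\|_\infty\le\Delta$ for some $w$. Over any whole number of blocks, the planner makes at most $(d+1)N$ queries per step, and its expected cost per step is at most*

$$\lambda_P+\frac{\operatorname{sp}(h_P)}H+\frac{(1+2\Delta)\sinh^2\Delta}{N}.$$

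Both error terms can be made arbitrarily small while $\Delta$ stays fixed. No mixing time appears, and no estimate of the optimal average cost is needed. The proof is in Appendix C.

## 4. Applications to Automata

**Control under a nondeterministic specification.** Consider a KL control problem on $n$ sites. Require the sequence of visited sites to be accepted by a nondeterministic automaton with $r$ states, so that rejection has infinite cost. Assume the requirement is feasible. A state of the constrained problem consists of a time, a site $s$, and the set $S$ of automaton states reachable so far. There can be $n2^r$ states per stage.

Let $\Psi(x,:)\in\{0,1\}^{n\times r}$ be the indicator of $\{s\}\times S$. Consider a sequence of sites $\sigma$ from the current time onward, with unconstrained weight $K(\sigma)$. Let $T(\sigma)$ be the set of automaton states from which the part of $\sigma$ after $\sigma_1$ is accepted. With an empty maximum equal to zero,

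$$e^{-J^*(x)}=\sum_\sigma K(\sigma)\max_{j\in T(\sigma)}|\Psi(x,(\sigma_1,j))| .$$

This is a seminorm of the features. Theorem 3 therefore gives an $\epsilon$-optimal controller with $\widetilde O(nrH^2)$ queries.

The linear programs can be avoided here. Put $s_i=\sum_l\nu_i\psi_{il}/\nu(\Psi(:,l))$, omitting columns of zero mass. These numbers sum to at most $d$. The inequality $\nu_if(x_i)\le s_i\nu(f)$ holds when $f$ is a column of $\Psi$. It is preserved by maxima and by nonnegative combinations, and it is all that the proof needs.

For uniformly random binary words, $d=r$ features suffice, and $Z$ is the fraction of words accepted. One pass with $N=\lceil8Hr/\epsilon^2\rceil$ estimates $Z$ within a factor $1\pm\epsilon$ with probability at least $3/4$, by Chebyshev's inequality. It uses $O(H^2r^3/\epsilon^2)$ arithmetic operations. The existence of a polynomial approximation scheme for this problem was open until Arenas et al. (2021). The operation count matches that of Meel & de Colnet (2025) up to logarithmic factors.

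**Signed weights.** Consider the sum of $|\alpha M_{\sigma_1}\cdots M_{\sigma_n}\omega|$ over all words $\sigma$, where the $M_\sigma$ are real $d\times d$ matrices. Take prefixes as states, uniform passive dynamics, and the row vectors $\alpha M_{\sigma_1}\cdots M_{\sigma_t}$ as features. Charge $-\log|\Psi(x,:)\omega|$ at complete words.

Then $e^{-J^*}$ is an average of absolute values of linear forms, so Theorem 3 approximates the sum to any relative error in polynomial time. With block-diagonal matrices, the sum is twice the total variation distance between the length-$n$ output laws of two hidden Markov models. Feng et al. (2024) used repeated sparsification for product distributions and Markov chains. We include this example to show the reach of Theorem 3 and claim no priority for it.

## A. Proofs of the Upper Bounds in Section 2

We begin with one lemma about draws and one about the acceptance step.

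**Lemma 6.** *Let $m$ be a draw from a population $\nu$.*

*(i) A balanced draw satisfies $\mathbb Em=\nu$. Suppose $e^{-\Delta}\Psi w\le z\le e^\Delta\Psi w$, with $z\ge0$ and $\nu(z)>0$. Then $Y=m(z)/\nu(z)$ lies in $[e^{-2\Delta},e^{2\Delta}]$ and has variance at most $\sinh^2\Delta$.*

*(ii) A sensitivity draw satisfies $\mathbb Em\le\nu$, with equality on paths whose feature vector is nonzero. For every seminorm $g$ of the features, $m(g)\le d\,\nu(g)$.*

*Proof.* (i) The vector $u$ exists because there are $d+1$ equations in $d+2$ unknowns. It has entries of both signs, so $r_\pm$ are finite. Each move has mean zero, removes an atom, and preserves the integral of $g=\Psi w$.

Hence $R=m(z)/\nu(g)$ lies in $[e^{-\Delta},e^\Delta]$, and so does its mean $\bar R=\nu(z)/\nu(g)$. This gives the range of $Y=R/\bar R$. Expanding $\mathbb E[(e^\Delta-R)(R-e^{-\Delta})]\ge0$ gives

$$\operatorname{Var}Y\le\frac{(e^\Delta-\bar R)(\bar R-e^{-\Delta})}{\bar R^2}=\frac{2\cosh\Delta}{\bar R}-\frac1{\bar R^2}-1\le\sinh^2\Delta .$$

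(ii) The first claim holds because $s_i>0$ exactly when $\psi_i\neq0$.

For the second, let $V=\{(\nu_j\psi_jw)_j:w\in\mathbb R^d\}$, which has dimension $d'\le d$. Choose $b_1,\dots,b_{d'}$ in the $\ell_1$ unit ball of $V$ so as to maximize the volume that they span. By Cramer's rule, every vector of this ball has coefficients in $[-1,1]$ in this basis. Therefore $s_i\le\sum_l|b_l(i)|$. It follows that $\sum_is_i\le d$ and $s_i\le dp_i$.

Fix $i$. By the Hahn-Banach theorem there is $w$ with $\psi_iw=\|\psi_i\|$ and $|\psi w|\le\|\psi\|$ for all $\psi$. Thus

$$\nu_i\|\psi_i\|\le s_i\sum_j\nu_j|\psi_jw|\le dp_i\,\nu(g).\qquad\square$$

By induction on $t$, for every path $\tau$ of length $t$,

$$\mathbb E\,\nu_t(\tau)\le K(\tau), \tag{4}$$

with equality for balanced draws.

**Lemma 7.** *Let $\zeta\in[e^{-B},e^B]$ and $\delta\in[0,1/2]$. Suppose that a pass satisfies*

$$\mathbb E\min(\widehat Z,2\zeta)\ge(1-\delta)\zeta,\qquad\Pr(\widehat Z<\zeta/2)\le1/8 .$$

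*Then* Plan *has cost at most $-\log\zeta+2\delta+\epsilon/8$, and it uses at most $2k+16$ passes in expectation.*

*Proof.* For a fixed threshold $\theta$, let $F(\theta)=\mathbb E\min(\widehat Z,\theta)$. A pass is accepted with probability $F(\theta)/\theta$. By (4), it is accepted with output $\tau$ with probability at most $K(\tau)/\theta$. Given $\theta$, the output law is therefore at most $K/F(\theta)$ pointwise. Since (2) is convex in $\widehat P$, the cost is at most $\mathbb E[-\log F(\theta)]$.

The function $F$ is concave and nondecreasing, with $F(0)=0$. Hence

$$F(\theta)\ge(1-\delta)\,\zeta\,\min\{1,\theta/(2\zeta)\}.$$

The event $\theta<2\zeta$ requires at least $k+1$ of the first $2k+1$ passes to have $\widehat Z<\zeta/2$. Its probability is at most $4^k8^{-k-1}=2^{-k-3}$. On this event, $\log(2\zeta/\theta)\le2B+1$. The cost bound follows from $-\log(1-\delta)\le2\delta$ and $(2B+1)2^{-k}\le\epsilon$.

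It remains to count the further passes. If $\theta=e^{-B}$, then $\theta\le\zeta$ and the acceptance probability is at least $7/16$. This case contributes at most $3$ to the expectation.

Otherwise $\theta$ is four times the median. The acceptance probability is then at least a quarter of the conditional probability that a fresh $\widehat Z$ reaches the median. By quantile coupling, that conditional probability is at least a variable $U$ with law $\mathrm{Beta}(k+1,k+1)$. Since $\mathbb E[1/U]=(2k+1)/k\le3$, this case contributes at most $12$. $\square$

**Proof of Theorems 1 and 3.** The cost bounds use only that $z=e^{-J_P}$ is a subsolution satisfying (3), with $z(x_1)>0$. Put $v=\sinh^2\Delta$ for balanced draws and $v=de^{2\Delta}$ for sensitivity draws.

In both cases the ratio $Y=m(z)/\nu(z)$ for a single draw satisfies

$$\mathbb EY=1,\qquad\operatorname{Var}Y\le v,\qquad Y-1\le1+4v .$$

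For balanced draws, this follows from Lemma 6(i) and $e^{2\Delta}\le2+4\sinh^2\Delta$. For sensitivity draws, $z$ vanishes wherever the features do, so $\mathbb EY=1$. Lemma 6(ii) and (3) then give $0\le Y\le v$, which implies the other two bounds.

Define $Y_t=m_t(z)/\nu_t(z)$, with $Y_t=1$ if $\nu_t(z)=0$, and let $M=\prod_{t=2}^HY_t$. Given the past, $Y_t$ is an average of $N$ independent single-draw ratios. Because $z$ is a subsolution,

$$\nu_2(z)\ge z(x_1),\qquad \nu_{t+1}(z)=m_t(Kz)\ge Y_t\,\nu_t(z),\qquad \widehat Z\ge\nu_{H+1}(z).$$

Consequently

$$\widehat Z\ge z(x_1)M,\qquad\mathbb EM=1,\qquad\mathbb EM^2\le(1+v/N)^H\le e^{Hv/N}.$$

*Part (c).* If $P$ is optimal, then $z=Kz$ before the last stage and $z=1$ on it. So $\widehat Z=ZM$, and the claim follows.

*Part (a).* Here $\widehat Z>0$ always. We have $\widehat P(\tau)=\mathbb E[\nu_{H+1}(\tau)/\widehat Z]$ and $K(\tau)=\mathbb E\nu_{H+1}(\tau)$. Joint convexity of $(a,b)\mapsto a\log(a/b)$ gives

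$$J(\widehat P)\le\mathbb E[-\log\widehat Z]\le-\log z(x_1)+\sum_{t=2}^H\mathbb E[Y_t-1-\log Y_t]. \tag{5}$$

We claim that $y-1-\log y\le(1+2\Delta)(y-1)^2$ for $y\ge e^{-2\Delta}$. For $y\ge1$, the left side is at most $(y-1)^2/2$. For $y=e^{-s}$ with $0\le s\le2\Delta$, the bound $e^{-s}\le1/(1+s)$ gives

$$y-1-\log y\le\frac{s^2}{1+s}\le(1+s)(1-y)^2 .$$

Each term of the sum in (5) is therefore at most $(1+2\Delta)v/N$.

*Part (b).* We have $N\ge k(1+40Hv)$. So $\operatorname{Var}M\le e^{1/40}-1\le1/32$, and Chebyshev's inequality gives $\Pr(M<1/2)\le1/8$.

A single draw satisfies $k(Y-1)/N\le1$, and $e^u\le1+u+u^2$ for $u\le1$. Given the past,

$$\mathbb EY_t^k\le\mathbb Ee^{k(Y_t-1)}\le(1+k^2v/N^2)^N\le e^{k^2v/N}.$$

Hence $\mathbb EM^k\le e^{k/40}$, and

$$\mathbb E(M-2)_+\le2\,\mathbb E(M/2)^k\le2e^{-k/2}\le2\epsilon/5 .$$

Apply Lemma 7 with $\zeta=z(x_1)$ and $\delta=2\epsilon/5$. The excess cost is at most $4\epsilon/5+\epsilon/8\le\epsilon$. Multiplying the queries per pass by $2k+16$ gives both query bounds. $\square$

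**Proof of Theorem 4.** Let $g_t=e^{-\widetilde J}$ on $\mathcal X_t$. Call a trajectory *good* if $\widetilde J-J^*\le\Delta$ at each of its first $H$ states. For a path $\tau$ ending at $x$, put

$$\tilde z(\tau)=e^{-J^*(x)}\,P^*(\text{good}\mid\tau).$$

Since $P^*(x,x')=K(x,x')e^{J^*(x)-J^*(x')}$, we have $(mK)(\tilde z)=m(\tilde z)$ for every population $m$ at a nonterminal stage. Moreover, $\tilde z\le e^\Delta g_t$ at each stage $t\le H$, and $\tilde z\le1$ at the last stage. Set $\zeta=\tilde z(x_1)$, which lies in $[(1-\rho)Z,Z]$.

By Lemma 6(ii), $M_t=m_t(\tilde z)/\zeta$ is a nonnegative martingale with $M_1=1$. Also $\widehat Z\ge\zeta M_H$. For a single draw $m$ at stage $t$, the variable $m(\tilde z)/\zeta$ has mean $M_{t-1}$ and is at most $de^\Delta\nu_t(g_t)/\zeta$. Therefore

$$\operatorname{Var}(M_t\mid\text{past})\le M_{t-1}\,\frac{de^\Delta\,\nu_t(g_t)}{N\zeta}.$$

Let $\phi(y)=y\log y-y+1\ge0$. By $\log u\le u-1$, the conditional expected increase of $\phi(M_t)$ is at most this variance divided by $M_{t-1}$. The increase is zero if $M_{t-1}=0$. By (4) and the moment condition,

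$$\mathbb E\,\nu_t(g_t)\le Z\,\mathbb E_{P^*}\big[g_t(x_t)e^{J^*(x_t)}\big]\le Ze^\Delta .$$

Summing over $t$ and using $Z/\zeta\le2$ gives

$$\mathbb E\phi(M_H)\le 2Hde^{2\Delta}/N\le\epsilon/56 .$$

We have $\phi(y)\ge1/7$ for $y\le1/2$, and $\phi(y)\ge(y-2)_+\log2$ for all $y\ge0$. So Lemma 7 applies with $\delta=\epsilon/30$. Finally, $-\log\zeta\le J^*(x_1)+2\rho$. $\square$

## B. Proof of the Lower Bound in Section 2

We may assume that $d$ is a power of two, at the cost of a constant factor. A uniform binary tree with zero costs leads from $x_1$ to $d$ disjoint chains. Within this tree, the nodes of each stage have distinct unit vectors as features. Every state of chain $j$ has the $j$th unit vector.

Let $Z_j$ be the value of $e^{-J^*}$ at the entrance of chain $j$. The optimal policy enters that chain with probability $Z_j/\sum_lZ_l$. By (2) and Pinsker's inequality, the planner's probability of entering it differs from this by at most $1/20$. Let $Q$ be the planner's worst-case expected number of queries.

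**The term $dH$.** Let each chain be a path, so that the optimal policy is $0$-linear for any costs. Each path has at least $H/2$ nonterminal states. In the null instance all costs are zero. At least $d/2$ chains are then entered with probability at most $1/2$.

Take a nonterminal state of such a chain, and change its cost to $-\log(10d)$. The planner must now enter the chain with probability at least $10/11-1/20>0.85$. Its behavior is unchanged until it queries that state. So it queries the state with probability at least $0.35$ in the null instance. Summing over these states gives $Q\ge0.35\,dH/4$.

**The term $dH^2\sinh^2\Delta$.** Assume $\Delta>0$. Let $D\ge1$ be the least integer with $2^D\ge1000H\sinh^2\Delta$, so that $D=O(\iota)$. Each chain consists of

$$n=\left\lfloor\frac{H-\log_2d}{D+1}\right\rfloor=\Omega(H/\iota)$$

blocks, followed by a path with zero costs. A block is a uniform binary tree of depth $D$ whose leaves all lead to one exit state. The exit state is the root of the next block. Only the leaves have costs, and these satisfy $e^{-q}\in\{e^{-\Delta},e^\Delta\}$.

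At a node of a block, $e^{-J^*}$ equals an average of leaf weights times its value at the exit. The optimal policy is therefore $\Delta$-linear for every assignment of costs.

Under the null distribution, each leaf independently has weight $e^\Delta$ with probability $p=1/(1+e^{2\Delta})$. The mean weight is $\mu=1/\cosh\Delta$. Set

$$\beta=\frac{2\log(2000d)}n=O(\iota^2/H),\qquad\gamma=\frac{\beta e^\Delta}{\sinh\Delta}.$$

For $C$ large enough, $\beta\le1/8$. If $\gamma>1/2$, then $1-e^{-2\Delta}<4\beta$, so $\Delta=O(\beta)$. In that case $H^2\sinh^2\Delta/\iota^4=O(1)$, and the first bound suffices. So assume $\gamma\le1/2$.

Under alternative $i$, replace $p$ by $p'=(1+\gamma)p\le3/4$ in chain $i$. The mean leaf weight there becomes $(1+\beta)\mu$. Hence

$$\mathbb EZ_i=(1+\beta)^n\mu^n\ge2000\,d\,\mu^n .$$

By the calculation in Lemma 6(i), each leaf weight has relative variance at most $\sinh^2\Delta$. The variable $Z_i$ is a product of $n$ independent block averages, so its relative variance is at most $e^{1/1000}-1$. By the inequalities of Chebyshev and Markov, with probability at least $0.98$ we have both

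$$Z_i\ge1000\,d\,\mu^n\qquad\text{and}\qquad\sum_{j\ne i}Z_j\le100\,d\,\mu^n .$$

Under alternative $i$, the planner thus enters chain $i$ with probability at least $0.98(10/11-1/20)>0.84$.

Under the null distribution, some chain $i$ is entered with probability at most $1/2$ and receives at most $2Q/d$ queries in expectation. Compare the planner's transcripts under the null and under alternative $i$. Only the first query to each leaf of chain $i$ contributes to their KL divergence. Each such query contributes at most

$$\frac{(p'-p)^2}{p'(1-p')}\le4p\gamma^2\le\frac{4\beta^2}{\sinh^2\Delta}.$$

The chain rule and Pinsker's inequality give

$$\frac{2Q}d\cdot\frac{4\beta^2}{\sinh^2\Delta}\ge2(0.34)^2 .$$

So $Q=\Omega(dH^2\sinh^2\Delta/\iota^4)$. Taking the larger of the two bounds proves Theorem 2. $\square$

## C. Proof of Section 3

**Proof of Theorem 5.** Fix a block, and append the time within the block to the state. Define

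$$z(t,x)=\exp\big(-h_P(x)+\min h_P-(H+1-t)\lambda_P\big).$$

Since $\lambda_P+h_P\ge Lh_P$, equation (1) gives $z(t,\cdot)\le Kz(t+1,\cdot)$. Also $z(H+1,\cdot)\le1$. Thus $z$ is a subsolution. It satisfies (3) with each $w_t$ a positive multiple of $w$.

The proof of Theorem 1(a) therefore applies to $z$. From any starting state, the expected cost of the block is at most

$$H\lambda_P+\operatorname{sp}(h_P)+\frac{H(1+2\Delta)\sinh^2\Delta}N .$$

Each block uses fresh randomness, so these costs add by the chain rule. Dividing by the number of steps completes the proof. $\square$
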